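\documentclass[aps,amsmath,amssymb,floatfix,nofootinbib]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Speed Limit in the Circular Warehouse -- No general holonomic or finite matrix product formula.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $k\geq 3$ workers who move without passing around a loop of bins, each limited to $f$ Bernoulli failures per time step. Skufca found the stationary density when there is no limit, and asked for a closed form when there is one. We show that no general closed form exists in either of two standard senses. For $f=2$ and every transcendental failure probability, no normalization makes the density holonomic, which excludes all formulas built from a fixed number of nested sums of products of binomial coefficients and powers. For each $f\geq2$, the same holds if the number of failures follows almost any law on $\{0,\ldots,f\}$. For each $f\geq 2$ and all but finitely many failure probabilities, the density is not a matrix product of bounded dimension. To prove these results, we pass to the limit in which three workers meet, and show that the singularities of the limiting generating function must spread along a graph.
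\end{abstract}

\maketitle

\section{Introduction}

Forklifts in a narrow aisle, trams on a loop, and molecules in a channel all travel in single file, and none of them can cover an arbitrary distance in a fixed time. The best understood discrete models of such motion let a particle jump either at most one site or a geometrically distributed number of sites. In the first case, the stationary density on a ring is uniform \cite{Brankov}. The second case is the circular warehouse of Skufca \cite{Skufca}, who found a product formula and closed by asking for the stationary density when the workers have a maximum speed. We show that this density has no general formula of either of the usual kinds.

{\bf Problem Statement.} There are $k\geq3$ workers on a loop of $n>k$ bins, with worker $i+1$ directly ahead of worker $i$. At each bin that he reaches, a worker has a success with probability $s$ and a failure with probability $q=1-s\in(0,1)$. He is allowed at most $f$ failures in one time step. Thus worker $i$ tries to advance $1+G_i$ bins, where the $G_i$ are independent, over workers and time steps, with law\footnote{If a worker is instead made to halt on the bin of his $f$th failure, replace $f$ by $f-1$.}
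\be
\label{elaw}
p_j=\PP[G_i=j]=sq^j\quad(0\leq j<f),\qquad p_f=q^f.
\ee
If the place where worker $i+1$ stops is in the way, worker $i$ stops just behind it. A {\it configuration} is the vector $g=(g_1,\ldots,g_k)$, where the gap $g_i$ counts the empty bins ahead of worker $i$. The gaps sum to $L=n-k$. Let $\pi_n(g)$ be the stationary density. Our goal is to {\it decide whether, for fixed $k$, the family $\pi=(\pi_n)$ has a closed form.}

{\bf What is a closed form?} A formal power series is {\it D-finite} if its partial derivatives span a finite dimensional space over the rational functions. We use two definitions.
\begin{itemize}
\item $\pi$ is {\it holonomic} if there are complex constants $Z_n$, nonzero for infinitely many $n$, for which
\be
\label{eW}
W(t_1,\ldots,t_k)=\sum_n Z_n\sum_g\pi_n(g)\,t_1^{g_1}\cdots t_k^{g_k}
\ee
is D-finite. This covers weights given by a fixed number of nested finite sums of products of binomial coefficients and powers, with arguments and limits that are integer linear forms \cite{WZ}. Nothing is assumed about the normalizing constant.
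\item $\pi$ is a {\it finite matrix product} if there is a $d$ such that, for infinitely many $n$,
\be
\label{empa}
\pi_n(g)=\mbox{tr}\,\left(DE^{g_1}DE^{g_2}\cdots DE^{g_k}\right)
\ee
for some complex $d\times d$ matrices $D,E$, which may depend on $n$. This is the finite dimensional case of the standard ansatz for exclusion processes \cite{BE}.
\end{itemize}
Skufca's density gives a factor $1+q/s$ to each zero gap. It satisfies both definitions, with $W$ rational and $d=2$.

{\bf Results.} For $f=2$ and every transcendental $q$, the density is not holonomic (Theorem \ref{tholo}). So no holonomic formula is valid on any interval of values of $q$, even for three workers and two failures. The same theorem applies, for each $f\geq2$, when \eqref{elaw} is replaced by almost any law on $\{0,\ldots,f\}$. For the law \eqref{elaw} with any $f\geq2$, and all but finitely many $q$, the density is not a finite matrix product (Theorem \ref{tmpa}).

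{\bf Earlier work.} Exact formulas are known for two workers in related models where walking takes time \cite{GMS,Hong}. Three workers lead to a random walk in a quadrant \cite{FIM} with large steps. Fayolle and Raschel \cite{FR} set up the balance equation for such walks and remarked that closed forms should not be expected. Chen, Boucherie and Goseling \cite{CBG} studied how the geometric terms of an invariant measure must compensate one another when the steps are small. The idea of disproving D-finiteness by propagating singularities comes from Bousquet-M\'elou and Petkov\v{s}ek \cite{BMP} and from Kurkova and Raschel \cite{KR}. In their problems, each boundary carries one unknown function. Here it carries $f$, so singularities can cancel, and we must find a chain of them that survives every possible cancellation. The test for large steps in \cite{BBM} concerns the counting of walks and requires a certain angle to be an irrational multiple of $\pi$; for our walk, that angle is $\pi/3$.

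In \S \ref{sreduce}, we reduce the warehouse to three workers on a line; in \S \ref{sgraph}, we derive their balance equation and attach a graph to it; in \S \ref{smpa}, we exclude matrix products; and in \S \ref{sholo}, we exclude holonomic formulas.

\section{Reducing the Warehouse to Three Workers. \label{sreduce}}

In this section and the next, $p_0,\ldots,p_f$ may be any positive probabilities. Extend $g_i$ and $G_i$ periodically to all integers $i$. Worker $i$ actually advances $1+\delta_i$ bins, where
\be
\label{edelta}
\delta_i=\min_{j\geq i}\,(g_i+\cdots+g_{j-1}+G_j)=\min(G_i,\,g_i+\delta_{i+1}),
\ee
and his gap becomes $g_i+\delta_{i+1}-\delta_i$. A gap changes by at most $f$ in one step. Whenever $p_0,p_1>0$, the chain is irreducible, so $\pi_n$ is unique and is unchanged by rotating the labels.

If $g_3\geq f$, then $\delta_3=G_3$, and the pair $(a,b)=(g_1,g_2)$ moves by the rule
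\be
\label{ethree}
(a,b)\to(\tilde a^+,\tilde b^+),\qquad \tilde a=a+\min(G_2,b+G_3)-G_1,\qquad \tilde b=b+G_3-G_2,
\ee
where $u^+=\max(u,0)$. We call this the {\it three worker chain.} We will obtain an invariant measure for it as a limit of the $\pi_n$. To control that limit, we first show that workers are not too unlikely to bunch up.

\begin{lemma}\label{lgather} Let $2\leq j\leq k$. There are a constant $C$ and times $t_N$ $(N\geq1)$, independent of $n$, with the following property. If $g_1+\cdots+g_{j-1}\leq N$ initially, then $g_1=\cdots=g_{j-1}=0$ at time $t_N$ with probability at least $e^{-C\sqrt N}$. \end{lemma}

\noindent {\bf Proof of lemma.} Introduce positions $X_i$ with $X_{i+1}-X_i=g_i$, which increase by $\delta_i$ at each step. Iterating \eqref{edelta} gives
\be
\label{epath}
X_i(t)=\min_{i_1\geq\cdots\geq i_t\geq i}\Big[X_{i_1}(0)+\sum_{u=1}^tG_{i_u}(u)\Big].
\ee
For $1\leq i<j$ and $0\leq u\leq t$, put $R_i(u)=\sum_{u<v\leq t}(G_i(v)-G_{i+1}(v))$. Suppose that every $R_i(u)\geq0$ and every $R_i(0)\geq N$. Take a minimizing sequence for $X_1(t)$, and replace each $i_u$ by $\max(i_u,j)$. The sum in \eqref{epath} decreases by $\sum_{1\leq i<j}R_i(u_i)$, where $u_i$ is the number of $u$ with $i_u>i$. The initial term increases by at most $N$, and it changes only if $i_1<j$, in which case $u_{j-1}=0$. Hence $X_j(t)\leq X_1(t)$, and the gaps vanish.

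As $u$ decreases from $t$, the vector $R(u)$ performs a mean zero random walk with bounded steps. Each unit vector is a possible step, so the covariance is nondegenerate. By Donsker's theorem, there are $c>0$ and $h_0$ such that, for $h\geq h_0$, the following has probability at least $c$: in a block of $h^2$ steps, every coordinate gains at least $h$ and never falls more than $h$ below its starting value. Let $h=\max(h_0,\lceil\sqrt N\rceil)$. We require the walk to reach $(h,\ldots,h)$ by $(j-1)h$ unit steps, and then to perform $h$ such blocks. This produces the desired event, with probability at least $e^{-C\sqrt N}$. $\qquad\Box$

\vspace{.1in}
To keep the other workers out of the way, we give a slight preference to large $g_3$. With expectations taken under $\pi_n$, let
\[
\lambda_n=\exp(L^{-1/4}),\qquad \mu_n(a,b)=\EE\left[\lambda_n^{g_3};\ g_1=a,\ g_2=b\right].
\]

\begin{lemma}\label{llimit} Every infinite set of values of $n$ contains a sequence along which $\mu_n(a,b)/\mu_n(0,0)$ converges for all $a,b\geq0$. The limit $m(a,b)$ is invariant for the three worker chain, with $m(0,0)=1$ and $0\leq m(a,b)\leq e^{C\sqrt{a+b}}$. \end{lemma}

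\noindent {\bf Proof of lemma.} By stationarity and Lemma \ref{lgather}, with $j=3$ and $N=a+b\geq1$,
\[
\mu_n(0,0)\geq\lambda_n^{-ft_N}e^{-C\sqrt N}\mu_n(a,b).
\]
Since $\lambda_n\to1$, a diagonal argument gives the limit and its bound. Taking $j=k$ and $N=L$, and rotating the labels, gives $\PP[g_3=L]\geq e^{-C\sqrt L}$. Therefore $\mu_n(0,0)\geq\exp(L^{3/4}-C\sqrt L)\to\infty$.

Now compute $\mu_n(a',b')$ from the configuration one step earlier. Configurations with $g_3<f$ contribute $O(1)$. For the others, \eqref{ethree} applies, and $\lambda_n^{g_3}$ changes by a factor $1+o(1)$. So
\[
\mu_n(a',b')=(1+o(1))\sum_{a,b}\mu_n(a,b)\,\PP[(a,b)\to(a',b')]+O(1),
\]
where the sum is finite. Dividing by $\mu_n(0,0)$ proves invariance. $\qquad\Box$

\vspace{.1in}
We call such an $m$ a {\it corner density.} The series
\[
M(x,y)=\sum_{a,b}m(a,b)x^ay^b,\qquad F_j(x)=\sum_am(a,j)x^a,\qquad F^*_j(y)=\sum_bm(j,b)y^b
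\]
converge for $|x|,|y|<1$. The next two lemmas show that a closed form would survive the limit.

\begin{lemma}\label{lrational} If $\pi$ is a finite matrix product, then for some corner density, $M=M_0(x,y)/(P(x)Q(y))$ with $M_0,P,Q$ polynomials. \end{lemma}

\noindent {\bf Proof of lemma.} Form matrices of $d\times d$ blocks, indexed by $3,\ldots,k$, as follows. Let $T$ be block upper triangular, with $T_{33}=\lambda_nE$ and $T_{ij}=D^{j-i}E$ for all other $i\leq j$. Let $U=(D,0,\ldots,0)$, and let $V$ be the column with $V_j=D^{k-j}$. Then $UT^\ell V$ is the sum of $\lambda_n^{g_3}DE^{g_3}\cdots DE^{g_k}$ over $g_3+\cdots+g_k=\ell$, so
\[
\mu_n(a,b)=\mbox{tr}\,(DE^aDE^bUT^{L-a-b}V).
\]
Put $\ell=\lfloor L/2\rfloor$. For $a+b\leq \ell$ and $a'+b'\leq\ell$, the number $\mu_n(a+a',b+b')$ is a bilinear form in $E^a\otimes E^b\otimes T^{\ell-a-b}$ and $E^{a'}\otimes E^{b'}\otimes T^{L-\ell-a'-b'}$. The matrix of these numbers therefore has rank at most $k^2d^6$.

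The vanishing of minors passes to the limit, so the translates of $m$ span a finite dimensional space. Each of the two shifts satisfies a polynomial equation on that space. If $P$ and $Q$ are those polynomials with their coefficients reversed, then $P(x)Q(y)M$ has bounded degree in both variables. $\qquad\Box$

\vspace{.1in}
For the holonomic case, define
\[
F_{n,j}(x,\lambda)=\EE[x^{g_1}\lambda^{g_3};\ g_2=j],\qquad F^*_{n,j}(x,\lambda)=\EE[x^{g_2}\lambda^{g_3};\ g_1=j].
\]
We say that $\pi_n$ has {\it complexity at most $d$} if, for every $\lambda\in\mathbb{C}$ and $j\in\{0,1\}$, each of these polynomials in $x$ is annihilated by a nonzero operator $\sum_{\alpha,\gamma\leq d}c_{\alpha\gamma}x^\alpha\partial_x^\gamma$.

\begin{lemma}\label{lcomplex} (a) If $\pi$ is holonomic, then infinitely many $\pi_n$ have complexity at most some fixed $d$. (b) In the latter situation, $F_0,F_1,F_0^*,F_1^*$ are D-finite for some corner density. \end{lemma}

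\noindent {\bf Proof of lemma.} D-finiteness is preserved by differentiation and by substituting polynomials without constant term \cite{Lip89}. So the coefficient of $y^j$ in $W(\tau x,\tau y,\tau\lambda,\tau,\ldots,\tau)$, which is
\[
Y(x,\lambda,\tau)=\sum_nZ_n\tau^LF_{n,j}(x,\lambda),
\]
is D-finite. We now use Lipshitz's counting argument \cite{Lip88}. Choose a basis, containing $Y$, for the span of the derivatives of $Y$ over $\mathbb{C}(x,\lambda,\tau)$. Let $\rho$ be a common denominator for the coordinates of the first derivatives of the basis elements. Apply to $Y$ the $(N+1)^4$ operators $x^\alpha\lambda^\beta\partial_x^\gamma(\tau\partial_\tau)^\epsilon$ with exponents at most $N$. Each coordinate of each result is a polynomial of degree $O(N)$ divided by $\rho^{2N}$, so the results lie in a complex vector space of dimension $O(N^3)$.

For large $N$, some nonzero combination $\mathcal{L}(x,\lambda,\partial_x,\tau\partial_\tau)$ therefore annihilates $Y$. Then $\mathcal{L}(x,\lambda,\partial_x,L)$ annihilates $F_{n,j}$ whenever $Z_n\neq0$, and it is a nonzero operator for all but finitely many $L$. Given $\lambda_0$, divide it by the largest possible power of $\lambda-\lambda_0$ and put $\lambda=\lambda_0$. The same argument applies to $F^*_{n,j}$, which proves (a).

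For (b), take $\lambda=\lambda_n$, scale each vector $(c_{\alpha\gamma})$ to unit length, and pass to a subsequence along which these vectors and the ratios of Lemma \ref{llimit} converge. The limiting operators are nonzero and annihilate the limiting series. $\qquad\Box$

\section{The Balance Equation and Its Graph. \label{sgraph}}

Let $\phi(z)=\sum_jp_jz^j$. We attach one variable to each of the three workers:
\[
z_1=1/x,\qquad z_2=x/y,\qquad z_3=y,\qquad\mbox{so that}\quad z_1z_2z_3=1.
\]
Fix a corner density. In the notation of \eqref{ethree}, define for $1\leq r\leq f$
\[
A_r(x)=\sum_{a,b}m(a,b)\,\EE[x^{\tilde a};\ \tilde b=-r],\qquad B_r(y)=\sum_{a,b}m(a,b)\,\EE[y^{\tilde b^+};\ \tilde a=-r].
\]
These series have nonnegative coefficients, and $A_1,B_1\neq0$. Only $b<f$ contributes to $A_r$, so $A_r$ is a combination of $F_0,\ldots,F_{f-1}$ with Laurent polynomial coefficients. Only $a<f$ contributes to $B_r$, so $B_r$ is a similar combination of $1,F^*_0,\ldots,F^*_{f-1}$.

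\begin{lemma} For $0<|x|,|y|<1$,
\be
\label{ebalance}
\left[1-\phi(z_1)\phi(z_2)\phi(z_3)\right]M(x,y)=\sum_{r=1}^f(1-z_2^r)A_r(x)+\sum_{r=1}^f(1-z_1^r)B_r(y).
\ee
\end{lemma}

\noindent {\bf Proof of lemma.} We have $a+G_2-G_1=\tilde a$ if $\tilde b\geq0$, and $a+G_2-G_1=\tilde a+r$ if $\tilde b=-r<0$. Consequently
\[
x^{\tilde a^+}y^{\tilde b^+}=x^{a+G_2-G_1}y^{\tilde b}+\sum_r{\bf 1}[\tilde b=-r]\,(1-z_2^r)x^{\tilde a}+\sum_r{\bf 1}[\tilde a=-r]\,(1-z_1^r)y^{\tilde b^+}.
\]
The first term on the right has expectation $x^ay^b\phi(z_1)\phi(z_2)\phi(z_3)$. Take expectations, sum against $m$, and use invariance. $\qquad\Box$

\vspace{.1in}
{\bf The graph.} We call two nonzero complex numbers $z,w$ {\it neighbors} if
\be
\label{enbr}
\phi(z)\,\phi(w)\,\phi\!\left(\frac1{zw}\right)=1.
\ee
This is a version of the orbit introduced in \cite{BBM}. If $w$ is a neighbor of $z$, then so is $1/(zw)$, which we call its {\it partner.} When $\phi(z)\neq0$, the neighbors of $z$ are the roots of
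\[
\Delta_z(t)=t^f\left[1-\phi(z)\phi(t)\phi(1/(zt))\right].
\]
This polynomial has degree $2f$ and nonzero constant term, and partners have equal multiplicity.

We call $z$ {\it elementary} if $\phi(z)\phi(1/z)=1$, that is, if $1$ is a neighbor of $z$. The number $1$ is a root of $\Delta_1$ of multiplicity exactly two, because $G_i$ has positive variance. On the unit circle, $|\phi(z)|<1$ unless $z=1$, so $1$ is the only elementary number of modulus one.

\vspace{.1in}
\noindent{\bf Example.} Let $f=2$. A pair of partners for $z$ consists of the roots of $t^2-\sigma t+1/z$. Multiplying out \eqref{enbr}, we find that their sum $\sigma$ is a root of $H_z(\sigma)=c_2\sigma^2+c_1\sigma+c_0$, where
\be
\label{eH}
c_2=p_0p_2,\qquad c_1=p_1\Big(p_0+\frac{p_2}z\Big),\qquad c_0=\Big(p_0-\frac{p_2}z\Big)^2+\frac{p_1^2}z-\frac1{\phi(z)}.
\ee
For the law \eqref{elaw}, the two roots of $H_z$ add up to $-(s+q^2/z)/q$. One root of $H_1$ is $2$, so the neighbors of $1$ other than itself are the two solutions of
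\be
\label{ezeta}
\zeta+1/\zeta=-(q+1+1/q).
\ee
One root of $H_\zeta$ is $1+1/\zeta$, so the neighbors of $\zeta$ are $1$, $1/\zeta$, and the two solutions of
\be
\label{eeta}
\eta^2+\Big(\frac1q+\frac{1+q}\zeta\Big)\eta+\frac1\zeta=0.
\ee

{\bf Levels.} To tell vertices apart under the law \eqref{elaw}, we use a valuation, as in \cite{BMM}. Let $q$ be transcendental, and embed the algebraic closure of $\mathbb{Q}(q)$, over $\mathbb{Q}(q)$, in the field of Puiseux series in $1/q$. The {\it level} $\nu(z)$ is the exponent of the leading power of $q$ in $z$. The level of a product is the sum of the levels. The level of a sum is at most the largest level of its terms, with equality if that level occurs only once. From \eqref{elaw},
\be
\label{elevel}
\nu(\phi(z))=1\quad\mbox{if }\nu(z)<-1,\qquad\qquad \nu(\phi(z))=f+f\nu(z)\quad\mbox{if }\nu(z)>0.
\ee
If $\nu(z)=0$, then $\phi(z)=q^fz^{f-1}(z-1)+O(q^{f-1})$. So $\nu(\phi(z))=f$ unless the leading coefficient of $z$ is $1$.

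\section{Excluding Matrix Products. \label{smpa}}

\begin{theorem}\label{tmpa} Let $f\geq2$, with the law \eqref{elaw}. For every $q\in(0,1)$ outside a finite set of algebraic numbers, and every $k\geq3$, the density $\pi$ is not a finite matrix product. \end{theorem}

We will show that each pole of a rational $M$ forces many of its neighbors to be poles, that all the poles must be elementary, and that elementary numbers have too few elementary neighbors. The exceptional values of $q$ come from the following lemma.

\begin{lemma}\label{lcoin} For $q$ outside a finite set of algebraic numbers, the following hold for all elementary $u,v\neq1$. (a) If $uv\neq1$, then $\phi(uv)\neq\phi(u)\phi(v)$. (b) The number $1$ is a simple root of $\Delta_u$. \end{lemma}

\noindent {\bf Proof of lemma.} The elementary numbers are algebraic functions of $q$ over $\mathbb{Q}$. The lemma asks that finitely many such functions be nonzero, so it suffices to treat transcendental $q$.

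Substitute $z=w/q$ in $\phi(z)\phi(1/z)=1$ and multiply by $w^f/(sq^{2f})$. The result is a polynomial equation $1+w+\cdots+w^{f-1}=O(1/q)$. By Hensel's lemma, each $\omega\neq1$ with $\omega^f=1$ gives an elementary number $\zeta_\omega=\omega/q+O(q^{-2})$. These numbers, their reciprocals, and the double root $1$ account for all $2f$ roots of $\Delta_1$. By \eqref{elevel}, $\phi(1/\zeta_\omega)$ has level $2f$, so $\phi(\zeta_\omega)$ has level $-2f$.

For (a), there are three cases. If $\nu(u)=\nu(v)=-1$, the two sides have levels $1$ and $-4f$. If $\nu(u)=\nu(v)=1$, they have levels $3f$ and $4f$. If $uv=\zeta_\omega/\zeta_{\omega'}$ with $\omega\neq\omega'$, they have levels $f$ and $0$.

For (b), differentiation shows that we need $z\phi'(z)/\phi(z)\neq\phi'(1)$ at $z=1/u$. The right side is $q+\cdots+q^f$, of level $f$. If $\nu(z)=1$, the left side has level $0$. If $z=\zeta_\omega$, then $z\phi'(z)$ has level $1$, because $\omega$ is a simple root of $1+\cdots+w^{f-1}$. The left side then has level $2f+1$. $\qquad\Box$

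\vspace{.1in}
\noindent {\bf Proof of Theorem \ref{tmpa}.} Suppose that $\pi$ is a finite matrix product. By Lemma \ref{lrational}, write $M=M_0/(PQ)$ in lowest terms. Since $M$ converges for $|x|,|y|<1$, all roots of $P$ and $Q$ have modulus at least one. Let $S_1$ be the set of reciprocals of the roots of $P$, let $S_3$ be the set of roots of $Q$, and let $S=S_1\cup S_3$.

{\it Poles force poles.} Let $z=1/x_0\in S_1$, where $x_0$ has multiplicity $e$. Each $A_r$ is rational, with a pole of order at most $e$ at $x_0$. Multiply \eqref{ebalance}, now an identity of rational functions, by $(x-x_0)^e$ and let $x\to x_0$. With $t=z_2=1/(zy)$, we obtain
\be
\label{eresidue}
t^{-f}\Delta_z(t)\,R=(1-t)\psi(t),
\ee
where $\psi$ is a polynomial of degree less than $f$, and $R$ is a nonzero rational function of $y$ whose finite poles lie in $S_3$. If $\phi(z)=0$, then $R=(1-t)\psi(t)$ would have a pole at $y=0$. So $\phi(z)\neq0$. Every finite pole of $(1-t)\psi(t)/\Delta_z(t)$ is then a neighbor of $z$ whose partner lies in $S_3$.

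For $z\in S_3$, the same argument gives \eqref{eresidue} with $t=z_1$, and the poles themselves lie in $S_1$. In either case, counting degrees and multiplicities shows that
\be
\label{ecount}
\frac{(1-t)\psi(t)}{\Delta_z(t)}\ \mbox{ has at least $f$ poles, and at least $f+1$ if $z$ is not elementary.}
\ee

{\it Every element of $S$ is elementary.} Otherwise, choose a nonelementary $z\in S$ for which $\big|\log|z|\big|$ is least. By \eqref{ecount}, the neighbors of $z$ that lie in the opposite set ($S_3$ if $z\in S_1$, and conversely) carry more than half of the total multiplicity $2f$. So that set contains two partners $w,w'$, possibly equal. Neither is $1$, since $z$ is not elementary. They lie on the same side of the unit circle, so
\[
\big|\log|w|\big|+\big|\log|w'|\big|=\big|\log|z|\big|.
\]
If $|z|=1$, then all three numbers have modulus one, and \eqref{enbr} forces $z=1$, which is elementary. So $|z|\neq1$. By minimality, any element of $S$ of modulus one is elementary, and hence equals $1$. Both terms on the left are therefore positive, and minimality makes $w$ and $w'$ elementary. But then $\phi(z)=\phi(1/w)\phi(1/w')$ with $z=(1/w)(1/w')$, contrary to Lemma \ref{lcoin}(a).

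{\it The set $S$ is empty.} Let $z\in S$ with $z\neq1$. A neighbor $w\in S$ is elementary, so $\phi(1/(zw))=\phi(1/z)\phi(1/w)$. By Lemma \ref{lcoin}(a), $w$ is $1$ or $1/z$. These partners are simple roots of $\Delta_z$ by Lemma \ref{lcoin}(b), and the factor $1-t$ cancels one of them. The function in \eqref{ecount} thus has at most one pole, which is impossible for $f\geq2$. Hence $S\subset\{1\}$. If $1\in S$, the only available pole is the double root $1$ of $\Delta_1$, and we reach the same contradiction.

So $M$ is a polynomial. This too is impossible, since $m$ is invariant and $b$ can increase from every state. $\qquad\Box$

\section{Excluding Holonomic Formulas. \label{sholo}}

\begin{theorem}\label{tholo} Let $k\geq3$. The density $\pi$ is not holonomic in either of the following cases.

(a) The law is \eqref{elaw}, with $f=2$ and $q$ transcendental.

(b) $f\geq2$, and the law is any one on $\{0,\ldots,f\}$ for which $p_1,\ldots,p_f$ are algebraically independent over $\mathbb{Q}$.

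In both cases, for each $d$, only finitely many $\pi_n$ have complexity at most $d$. \end{theorem}

By Lemma \ref{lcomplex}(a), it suffices to prove the last statement. Case (b) will follow from case (a), so until then we take the law \eqref{elaw} with $f=2$.

{\bf Singular points and outline of proof.} Suppose the last statement fails. By Lemma \ref{lcomplex}(b), there is a corner density for which the components of
\[
{\bf A}(z)=(A_1(1/z),A_2(1/z))\ \mbox{ on }\ \Omega_1=\{|z|>1\},\qquad {\bf B}(z)=(B_1(z),B_2(z))\ \mbox{ on }\ \Omega_3=\{0<|z|<1\}
\]
satisfy linear differential equations with polynomial coefficients. There is then a finite set $\Sigma$, containing $0$, such that ${\bf A}$ and ${\bf B}$ continue analytically along every path that avoids $\Sigma$.

We call $z\neq0$ {\it singular} if ${\bf A}$ or ${\bf B}$ becomes unbounded when continued along some path $\gamma:[0,1)\to\mathbb{C}\setminus\Sigma$ that starts in its domain and tends to $z$. A small deformation makes such a path avoid any given finite set. Every singular point lies in $\Sigma$, so there are only finitely many. We obtain a contradiction by proving the following:
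\begin{enumerate}
\item The point $1$ is singular.
\item If $z$ is singular and $\phi(z)\neq0$, then at most one neighbor of $z$ outside $\{1,1/z\}$ fails to be singular.
\item However those exceptions fall, the singular points reach arbitrarily high levels.
\end{enumerate}

Both (1) and (2) come from setting the left side of \eqref{ebalance} to zero. If $z_1\in\Omega_1$ and $z_3\in\Omega_3$ are neighbors, and $z_2=1/(z_1z_3)$, then
\be
\label{ecurve}
(1-z_2)\left[A_1+(1+z_2)A_2\right]+(1-z_1)\left[B_1+(1+z_1)B_2\right]=0,
\ee
where $(A_1,A_2)={\bf A}(z_1)$ and $(B_1,B_2)={\bf B}(z_3)$.

\begin{lemma}\label{lseed} [Item (1)] The point $1$ is singular. \end{lemma}

\noindent {\bf Proof of lemma.} Otherwise, $A_r(x)$ and $B_r(y)$ stay bounded as $x$ and $y$ increase to $1$. Their coefficients are nonnegative, so they are continuous up to the unit circle. Put $x=e^{-u}$ and $y=e^{-v}$. Then
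\[
\log\left[\phi(z_1)\phi(z_2)\phi(z_3)\right]=\mbox{Var}(G_1)\,(u^2-uv+v^2)+O(|u|^3+|v|^3),
\]
so the curve $\phi(z_1)\phi(z_2)\phi(z_3)=1$ has a branch $v=e^{i\pi/3}u+O(u^2)$. On this branch take $u=\epsilon e^{-i\pi/6}$ with $\epsilon>0$ small, so that $|x|,|y|<1$. Dividing \eqref{ecurve} by $-u$ and letting $\epsilon\to0$ gives
\[
(e^{i\pi/3}-1)\left[A_1(1)+2A_2(1)\right]+\left[B_1(1)+2B_2(1)\right]=0.
\]
Both brackets are positive real numbers, so this is impossible. $\qquad\Box$

\vspace{.1in}
For item (2), we need \eqref{ecurve} at all four neighbors of a point, including those outside the domain of convergence. The next lemma lets us reach them.

\begin{lemma}\label{lconnect} Let $\Omega$ be $\Omega_1$ or $\Omega_3$. Continuation of $z$ around loops in $\Omega$ permutes the four roots of $\Delta_z$ transitively. \end{lemma}

\noindent {\bf Proof of lemma.} It suffices to show that a root $t$ has degree four over the field $K$ of meromorphic functions on $\Omega$. If a function in $K$ is real analytic and changes sign on a real interval in $\Omega$, then it has a zero of odd order, and so it is not a square in $K$.

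The discriminant of $H_z$ is
\[
(p_1^2-4p_0p_2)(p_0-p_2/z)^2+4p_0p_2/\phi(z).
\]
It is positive at $z=1$, because $|p_0-p_2|<1$. It is negative as $z\to0^+$ and as $z\to+\infty$, because $p_1^2-4p_0p_2=sq^2(s-4)<0$. It thus changes sign on both $(0,1)$ and $(1,\infty)$, and $\sigma=t+1/(zt)$ has degree two over $K$.

If $t$ were in $K(\sigma)$, then $\sigma^2-4/z$ would be a square in $K(\sigma)$, and its norm would be a square in $K$. For $z>0$, that norm is
\[
\frac{H_z(2z^{-1/2})H_z(-2z^{-1/2})}{c_2^2}=\frac1{c_2^2}\left[\phi(z^{-1/2})^2-\frac1{\phi(z)}\right]\left[\phi(-z^{-1/2})^2-\frac1{\phi(z)}\right].
\]
The first bracket is positive for $z\neq1$, since Jensen's inequality gives $\phi(w)>w^{\EE G_1}$ for positive $w\neq1$. The second is negative near $z=1$, and positive near $0$ and near $\infty$. So the norm changes sign on both intervals, and $t\notin K(\sigma)$. $\qquad\Box$

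\begin{lemma}\label{lspread} [Item (2)] Let $z$ be singular, with $\phi(z)\neq0$. Of any two distinct neighbors of $z$ outside $\{1,1/z\}$, at least one is singular. \end{lemma}

\noindent {\bf Proof of lemma.} Suppose that ${\bf A}$ is unbounded along a path $\gamma$ tending to $z$. We take $\gamma$, and the loops below, to avoid $\Sigma$, the zeros of $\phi$, and the finitely many points that have a repeated neighbor or a neighbor in $\Sigma$. The four neighbors $w_1(\tau),\ldots,w_4(\tau)$ of $\gamma(\tau)$ vary continuously, and they converge to the four roots of $\Delta_z$.

Partners for $\gamma(0)$ have product $1/\gamma(0)$, so some neighbor of $\gamma(0)$ lies in $\Omega_3$. Equation \eqref{ecurve} holds near that pair. Given $l$, Lemma \ref{lconnect} provides a loop in $\Omega_1$ that carries this neighbor to $w_l(0)$. Continue \eqref{ecurve} around the loop and then along $\gamma$. The loop does not change ${\bf A}$, which is single valued in $\Omega_1$. Therefore, for all four $l$, equation \eqref{ecurve} holds at $z_1=\gamma(\tau)$, $z_3=w_l(\tau)$ with {\it the same} continuation of ${\bf A}$. The function ${\bf B}$ is continued along the path traced by the neighbor, which starts in $\Omega_3$.

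Choose times tending to $1$ at which $\|{\bf A}\|\to\infty$ and ${\bf A}/\|{\bf A}\|\to(\alpha_1,\alpha_2)\neq0$. Let $w_l(\tau)\to w$, and put $t=1/(zw)$. The first term of \eqref{ecurve} is unbounded unless
\[
(1-t)\left[\alpha_1+(1+t)\alpha_2\right]=0.
\]
This equation has at most one solution other than $t=1$. For every remaining neighbor $w$, the second term of \eqref{ecurve} is unbounded as well. Then ${\bf B}$ is unbounded along a path tending to $w$, and $w$ is singular.

If instead ${\bf B}$ is unbounded along $\gamma$, then some neighbor of $\gamma(0)$ lies in $\Omega_1$. We repeat the argument with loops in $\Omega_3$ and with $t=w$. $\qquad\Box$

\vspace{.1in}
Item (3) has two parts: reaching level $2$, and climbing from there.

\begin{lemma}\label{lstart} The embedding that defines the levels can be chosen so that some singular point has level $2$. \end{lemma}

\noindent {\bf Proof of lemma.} By Lemmas \ref{lseed} and \ref{lspread}, one solution $\zeta$ of \eqref{ezeta} is singular. That quadratic has discriminant $(q^2+3q+1)(q^2-q+1)/q^2$, so it is irreducible over $\mathbb{Q}(q)$. We may therefore embed $\mathbb{Q}(q,\zeta)$ in the Laurent series in increasing powers of $q$, with $1/\zeta=-1/q-1+O(q^2)$. There the discriminant of \eqref{eeta} is $4/q+O(1)$, which is not a square. So \eqref{eeta} is irreducible over $\mathbb{Q}(q,\zeta)$. In particular, its roots are distinct and differ from $1$ and $1/\zeta$. By Lemma \ref{lspread}, one root $\eta$ is singular.

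We return to series in $1/q$. Since both quadratics are irreducible, we may choose the embedding to send $\zeta$ to either root of the first, and $\eta$ to either root of the second. Take $\nu(\zeta)=-1$. The roots of \eqref{eeta} then have a sum of level $2$ and a product of level $1$, so we may take $\nu(\eta)=2$. $\qquad\Box$

\begin{lemma}\label{lclimb} If some singular point has level $v\geq2$, then some singular point has level $v+1$. \end{lemma}

\noindent {\bf Proof of lemma.} Suppose the roots of a quadratic have a sum of level $\ell_1$ and a product of level $\ell_2$. If $2\ell_1>\ell_2$, their levels are $\ell_1$ and $\ell_2-\ell_1$. If $2\ell_1<\ell_2$, they are distinct, and both have level $\ell_2/2$. We apply this rule first to $H_z$ and then to $t^2-\sigma t+1/z$. We have $\nu(p_0)=1$ and $\nu(p_1)=\nu(p_2)=2$, so $\nu(c_2)=3$. From \eqref{eH} and \eqref{elevel}, we obtain the following table for four types of point $z$.
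\[
\begin{array}{c|cc|cc|l|c}
\mbox{type}&\nu(z)&\nu(\phi(z))&\nu(c_1)&\nu(c_0)&\ \nu(\sigma)&\mbox{levels of the partners}\\ \hline
\mbox{I}&v&2v+2&3&\leq2&\ 0\mbox{ for one root}&0,\ -v\\
\mbox{II}&0&-2v-3&4&2v+3&\ v\mbox{ for two distinct roots}&v,\ -v\\
\mbox{III}&-v&1&v+4&2v+4&\ v+1\mbox{ for one root}&-1,\ v+1\\
\mbox{IV}&-1&-2v-5&5&2v+5&\ v+1\mbox{ for two distinct roots}&-v,\ v+1
\end{array}
\]

Let $z$ be a singular point of level $v$, which has type I. Let $w$ be its neighbor of level $0$ from the table, and $w'$ the partner, of level $-v$. By \eqref{enbr} and \eqref{elevel}, $\phi(w)$ has level $-2v-3$, so $w$ has type II. In particular $w\neq1$, so $w'\neq1/z$, and both points lie outside $\{1,1/z\}$. By Lemma \ref{lspread}, one of them is singular. If it is $w$, then $w$ has two distinct neighbors of level $-v$, and one of those is singular. In either case, we have a singular point of level $-v$.

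Call that point $z$; it has type III. Its neighbors $w$ and $w'$, of levels $-1$ and $v+1$, lie outside $\{1,1/z\}$, so one of them is singular. If it is $w'$, we are done. Otherwise, $\phi(w)$ has level $-1-(2v+4)$, so $w$ is a singular point of type IV. It has two distinct neighbors of level $v+1$, and one of those is singular. $\qquad\Box$

\vspace{.1in}
\noindent {\bf Proof of Theorem \ref{tholo}.} Lemmas \ref{lstart} and \ref{lclimb} give infinitely many singular points. This contradiction proves case (a).

For case (b), fix $n$ and $d$. By the Markov chain tree theorem, $\pi_n$ is proportional to a vector of polynomials in $p_1,\ldots,p_f$ with integer coefficients, and that vector is positive at every law with $p_0,p_1>0$. Complexity at most $d$ says that the polynomials $x^\alpha\partial_x^\gamma F_{n,j}$, for $\alpha,\gamma\leq d$, are linearly dependent, and likewise for $F^*_{n,j}$. Equivalently, certain minors vanish for every $\lambda$. These minors are integer polynomials in $\lambda,p_1,\ldots,p_f$. If they vanish for every $\lambda$ at one algebraically independent point $(p_1,\ldots,p_f)$, then they vanish identically. So $\pi_n$ also has complexity at most $d$ for the law $(s,sq,q^2,0,\ldots,0)$, with $q$ transcendental. By case (a), this happens for only finitely many $n$. $\qquad\Box$

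\vspace{.1in}
\noindent{\bf Example.} The obstruction also occurs at rational values of $q$. In case (a), transcendence served only to make \eqref{ezeta} and \eqref{eeta} irreducible, and to supply a level function with $\nu(q)=1$ and $\nu(2)=0$. For $q=1/3$, the negative of a $3$-adic valuation is such a function. The discriminant of \eqref{ezeta} is $133/9$, and the discriminant of \eqref{eeta} has norm $25\cdot589/81$ over $\mathbb{Q}$. Neither is a rational square, so $\pi$ is not holonomic for $f=2$ and $q=1/3$.

\section{Conclusion}

We have shown that the finite speed warehouse of \cite{Skufca} has no general solution by holonomic formulas or by finite matrix products. The obstruction appears as soon as three workers meet. With two workers, the balance equations reduce to a recurrence with constant coefficients, whose characteristic roots are the elementary numbers. A third worker forces new exponents, and for $f=2$ and transcendental $q$ we proved that this process never ends.

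Three limits on these results should be kept in mind. First, for the particular law \eqref{elaw} with $f\geq3$, we have excluded only finite matrix products. We expect that density to be nonholonomic as well, but up to $f-1$ neighbors may then escape at each step, and our climbing argument does not apply. Second, the theorems concern the density, and do not rule out a simple formula for a single average such as the fraction of time blocked. Third, they leave room for wider classes of expression, such as integral representations, determinants of growing size, and infinite dimensional matrix products.

\end{document}
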